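# Sharp Cell-Probe Bounds for Reliable Approximate Nearest Neighbor Search in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many memory accesses a polynomial-space data structure needs in order to find a $c$-approximate Euclidean nearest neighbor with failure probability $\delta$. The known "ultra-fast" data structures offer three guarantees: failure over the randomness of the construction [IM98], failure over the randomness of the query [KOR98], or no failure on any query [UFD]. We determine the cell-probe complexity of each guarantee, including the leading constant.

Let $\rho=(2c^2-1)/(c^2-1)^2$. With $S$ cells in dimension $d$, construction randomness requires $\frac d2\ln\big(1+\rho(1-\delta^{2/d})\big)/\ln S$ probes, and this many suffice. At $\delta=0$ this is $d\ln\frac{c^2}{c^2-1}/\ln S$. Query randomness costs $\ln(1/\delta)/\ln S$ additional probes, until the total reaches the deterministic bound at an explicit positive value of $\delta$.

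The bounds are tight up to a factor $1\pm\varepsilon$ and an additive $O(\log n)$. They assume a constant $c>1$, at most $n$ points in $\{-n,\dots,n\}^d$ with $d\ge\log^3 n$, cells of between $d\log^2 n$ and $n^{1/3}$ bits, and $S$ a sufficiently large polynomial in $n$. They count probes and leave computation free.

## 1 Introduction

A data structure for *$c$-approximate nearest neighbor search* (ANN) stores a set $X$ of $n$ points in $d$-dimensional Euclidean space. On a query $q$, it must find $p\in X$ with $\|q-p\|\le c\min_{x\in X}\|q-x\|$. For every constant $c=1+\eta>1$, polynomial space allows query time polynomial in $d$ and $\log n$. Three kinds of guarantee are known in this regime:

- **Construction randomness [IM98].** Each fixed query is answered correctly with high probability over the preprocessing. Once the data structure is built, a query on which it fails will always fail.
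- **Query randomness [KOR98].** A single memory image serves all queries, and each succeeds with high probability over its own coins. The user can therefore lower the failure probability by repetition.
- **Deterministic queries [UFD].** After a successful preprocessing, every query is answered correctly without coins, in time $d\cdot\mathrm{poly}(\log n,1/\eta)$.

Reading the query takes time $d$, so the running time of [UFD] can be improved by at most polylogarithmic factors. The guarantees differ much more in how often the query accesses the stored tables. The method of [IM98] consults one low-dimensional ANN data structure, while [UFD] consults $\Theta(d\log n)$ of them.

How far can this number of accesses be reduced? How does it grow as the failure probability goes from a constant to zero, and does it matter who holds the coins?

The cell-probe model is the standard setting for such questions, and earlier work concerns the two ends of the range. For zero error and constant $c$, Liu [Liu04] proved a lower bound of $\Omega(d/\log S)$ probes with $S$ cells. His proof is for the Hamming cube and carries over to Euclidean space. Pătraşcu and Thorup [PT09] and Yin [Yin16] strengthened it for near-linear space. These bounds do not identify the leading constant.

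For constant error, $\Theta(\log\log d/\log\log\log d)$ probes are optimal in the Hamming cube with polynomial space [CR04], and there are space lower bounds for few probes [AIP06, PTW10, ALRW17]. At constant error the two kinds of randomness are equivalent up to a polynomial increase in space [New91, LPY16]. We know of no earlier tight bound between the two ends.

### 1.1 Our results

We answer all three questions in the cell-probe model. The query and the at most $n$ database points lie in $\{-n,\dots,n\}^d$. The memory has $S$ cells of $w$ bits. The query algorithm adaptively reads at most $t$ cells and outputs the coordinates of a point. Computation is free. Throughout, we assume

$$d\ge\log^3 n,\qquad d\log^2n\le w\le n^{1/3},\qquad n\le S\le n^A, \tag{1}$$

where $A$ is a constant and $n$ is sufficiently large in terms of all constants. Cells wide enough to hold a few points are customary for this problem [CR04, LPY16].

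With *construction randomness*, the memory is a random function of $X$ and the query algorithm is deterministic. With *query randomness*, the memory is a fixed function of $X$ and the query algorithm tosses coins. In both cases the failure probability must be at most $\delta$ for every pair $(X,q)$. A *deterministic* data structure has no coins and never fails. If a preprocessing is randomized but succeeds for all queries at once, as in [KOR98, UFD], we fix a successful outcome and store it in memory.

Define

$$\alpha:=1-\frac1{c^2},\qquad \rho:=\frac1{\alpha^2}-1=\frac{2c^2-1}{(c^2-1)^2}.$$

We assign a *cost* to each of the three guarantees:

$$\begin{aligned}
F_{\rm det}&:=\frac d2\ln(1+\rho)=d\ln\frac{c^2}{c^2-1},\\
F_{\rm con}(\delta)&:=\frac d2\ln\Big(1+\rho\big(1-\delta^{2/d}\big)\Big),\\
F_{\rm qry}(\delta)&:=\min\Big\{F_{\rm con}(\delta)+\ln\frac1\delta,\ F_{\rm det}\Big\}.
\end{aligned}$$

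**Theorem 1.1 (Lower bound).** *Fix $c>1$ and $\varepsilon\in(0,1)$, assume (1), and let $\delta\in[0,1/3]$. Every $c$-ANN data structure with one of the three guarantees, of cost $F$, satisfies*

$$t\ \ge\ \frac{(1-\varepsilon)F}{\ln(128Sw/n)}-O(1)\ \ge\ \frac{(1-\varepsilon)F}{\ln S}-O(1).$$

The theorem also covers narrower cells, which can be padded. It covers algorithms that output only an index as well, since $n$ more cells and one more probe recover the coordinates.

**Theorem 1.2 (Matching data structure).** *For every $c>1$ and $\varepsilon\in(0,1)$ there is a constant $A_0$ with the following property. Assume (1), with $S=n^A$ for an integer constant $A\ge A_0$, and let $\delta\in[0,1/3]$. For each of the three guarantees, of cost $F$, there is a cell-probe $c$-ANN data structure with*

$$t\ \le\ \frac{(1+\varepsilon)F}{\ln S}+O(\log n).$$

The additive terms are negligible when $\ln(1/\delta)\ge\log^3n$, including when $\delta=0$. In that range, under the assumptions of Theorem 1.2 and up to factors $1\pm O(\varepsilon)$, we obtain three consequences.

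- **The limit for deterministic queries.** The $\Theta(d\log n)$ lookups of [UFD] can be replaced by $d\ln\frac{c^2}{c^2-1}/\ln S$ probes, and by no fewer. For $c=1+\eta$, the constant is $\ln\frac1{2\eta}+O(\eta)$.
- **The guarantee of [KOR98] costs more than that of [IM98].** When $\ln(1/\delta)=o(d)$, the two costs are $(1+\rho)\ln\frac1\delta$ and $\rho\ln\frac1\delta$. Their ratio is $c^4/(2c^2-1)$, which is $16/7$ at $c=2$ and is unbounded as $c$ grows.
- **Query randomness has a threshold.** We have $F_{\rm qry}(\delta)=F_{\rm det}$ exactly when $\delta\le(2-\alpha^2)^{-d/2}$. Below this failure probability, query coins give no saving in the leading term. Construction randomness still gives a saving at $\delta=e^{-Ed}$ for every constant $E>0$, once the space is a large enough polynomial.

Theorem 1.2 shows that the lower bound cannot be raised in this model. Its query algorithm searches large hard-wired codebooks, so it does not improve the running time of [UFD].

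Two of our constants have appeared in other roles. The number $\rho$ is the extra space exponent at the fast-query end of the tradeoff in [ALRW17]. The number $\ln\frac{c^2}{c^2-1}$ is the *identification rate* of Ingber, Courtade and Weissman [ICW15]. This is the rate at which one Gaussian vector must be described to certify that it is far from an independent one.

### 1.2 Our techniques

**Outline of the lower bound.** The database consists of random points on a sphere. An independent query is nearly orthogonal to all of them, so its answer is far away. If instead the query has correlation slightly above $\alpha$ with a database point, a far answer is wrong.

We apply cell sampling [PTW10]. A small random set of cells resolves a set $Q$ of queries with far answers, and $Q$ has measure about $S^{-t}$ or more. These cells carry little information about most database points. We then show that a cap around a random point must contain a definite amount of $Q$, and every query in this intersection is a failure. The geometric statement is a quantitative form of a theorem of Barnes, Özgür and Wu [BÖW18], and we prove it as they do, by spherical rearrangement. At $\delta=0$ it reduces to the isoperimetric argument of [ICW15].

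**The price of query randomness.** With query coins, each query is resolved with a far answer only with some probability. Where this probability exceeds $\delta$, the sampled cells prove that no database point is near, so the deterministic bound applies. Otherwise, the same probability mass must be spread over a set that is $1/\delta$ times larger. This dichotomy produces the minimum in $F_{\rm qry}$.

**Outline of the data structure.** We must show that worst-case databases cost no more than random ones, even in the leading constant. In particular, we cannot spend a constant fraction of the probes on discovering that the data is clustered.

The algorithm keeps a modified query $q'$ and a center $z$ in the affine hull of a few database points. Each probe names a codeword $g$ that is slightly correlated with the residual $u=q'-z$. The cell returns a few points whose span accounts for nearly all correlation between $g$ and the database. If this span captures a noticeable part of $u$, we move the center. This happens only a constant number of times per distance scale.

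Otherwise, we have found a direction that is correlated with $u$ and almost orthogonal to the entire database. Moving $q'$ along it reduces all squared distances by almost the same amount, which makes the true nearest neighbor stand out more. The procedure draws on greedy low-rate encoding [VST14], the energy-increment argument of [FK99], and the re-centering used in data-dependent hashing [AR15].

**From small failure probability to none.** While our best answer is wrong, the residual has squared correlation at least $f$ with the direction to the nearest neighbor, where initially $f\approx\alpha^2$. A codebook of size $e^\ell$ lets us replace $f$ by $f'=fe^{2\ell/d}$. A correlation cannot exceed one, which gives $F_{\rm det}$.

With a randomly chosen codebook, the answer remains wrong through such a step with probability at most about $\big((1-f')/(1-f)\big)^{d/2}$. These factors telescope and give $F_{\rm con}$. If the query chooses the codebook, the address must also name that choice, which adds $\ln(1/\delta)$ in total.

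## 2 Our Lower Bound

**Notations.** All norms are Euclidean, and $s_+:=\max\{s,0\}$. We write $\mu$ for the uniform probability measure on the unit sphere of $\mathbb R^d$, and $\sigma_d(s):=\mu\{x:x_1\ge s\}$. For $s\in[0,1]$,

$$\frac{(1-s^2)^{(d-1)/2}}{\sqrt{2\pi d}}\ \le\ \sigma_d(s)\ \le\ \frac{(1-s^2)^{(d-1)/2}}2. \tag{2}$$

Indeed, a change of variables gives

$$\sigma_d(s)=(1-s^2)^{(d-1)/2}\cdot\frac{\Gamma(d/2)}{2\sqrt\pi\,\Gamma((d-1)/2)}\int_0^1\frac{y^{(d-3)/2}\,dy}{\sqrt{1-(1-s^2)y}}.$$

The factor after the dot decreases in $s$. It equals $1/2$ at $s=0$ and is at least $1/\sqrt{2\pi d}$ at $s=1$.

### 2.1 Intersecting a set with a random cap

Fix constants $\alpha<\alpha_1<\alpha_2<1$ such that $\rho_2:=\alpha_2^{-2}-1\ge(1-\varepsilon)\rho$. For a unit vector $x$, let $\nu_x$ be the uniform distribution on the cap $\{q:\|q\|=1,\ \langle q,x\rangle\ge\alpha_1\}$. Define the nondecreasing function

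$$\psi(s):=\left(1-\frac{s^{-2/(d-1)}-1}{\rho_2}\right)_+^{d/2}\quad(0<s\le1),\qquad\psi(0):=0.$$

**Theorem 2.1** ([BT76]; see [BÖW18, Theorem 2])**.** *Let $\mathcal K$ be bounded and nondecreasing on $[-1,1]$. Among measurable subsets $Q,Y$ of the sphere with prescribed measures, the integral $\int_Q\int_Y\mathcal K(\langle q,x\rangle)\,d\mu(x)\,d\mu(q)$ is maximized by two caps with a common center.*

**Lemma 2.2.** *For every measurable subset $Q$ of the sphere, with probability at least $1/2$ over $x\sim\mu$,*

$$\nu_x(Q)\ge\frac{\mu(Q)\,\psi(\mu(Q))}{6\sqrt d}.$$

*Proof.* Put $s=\mu(Q)$. We may assume $\psi(s)>0$. Suppose the lemma is false, and choose a set $Y$ of measure exactly $1/2$ on which the inequality fails. Draw $x\sim\mu$ and then $q\sim\nu_x$. Then

$$\mathbb P[q\in Q,\ x\in Y]\le\frac{s\psi(s)}{12\sqrt d}. \tag{3}$$

The pair $(q,x)$ has uniform marginals and density proportional to $\mathbb 1[\langle q,x\rangle\ge\alpha_1]$. Let $Q^*$ be the cap of measure $s$ around the first basis vector. Applying Theorem 2.1 to $Q$ and the complement of $Y$ gives

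$$\mathbb P[q\in Q,\ x\in Y]\ge\mathbb P[q\in Q^*,\ x_1\le0].$$

With probability $s/2$, the point $q$ lies in $Q^*$ but outside the concentric cap of measure $s/2$. For such a point, either $q_1\le0$, or (2) gives $(1-q_1^2)^{(d-1)/2}\ge s$. The correlation $\kappa=\langle q,x\rangle$ is independent of $q$. It exceeds $\alpha_2$ with probability $\sigma_d(\alpha_2)/\sigma_d(\alpha_1)\le1/2$.

Condition on such a $q$ and on a value $\kappa\le\alpha_2$. Then

$$x_1=\kappa q_1+\sqrt{(1-\kappa^2)(1-q_1^2)}\;\xi,$$

where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. If $q_1\le0$, then $x_1\le0$ with probability at least $1/2$. Otherwise this probability is $\sigma_{d-1}(y)$, where

$$y^2=\frac{\kappa^2}{1-\kappa^2}\cdot\frac{q_1^2}{1-q_1^2}\le\frac{s^{-2/(d-1)}-1}{\rho_2}<1.$$

By (2), the probability is at least $\psi(s)/\sqrt{2\pi d}$ in both cases. Hence the left side of (3) is at least $s\psi(s)/(4\sqrt{2\pi d})$. Since $4\sqrt{2\pi}<12$, this is a contradiction. □

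### 2.2 Proof of Theorem 1.1

The deterministic guarantee is the case $\delta=0$ of construction randomness, so two cases remain. We may assume $t\le F_{\rm det}=O(d)$, since otherwise there is nothing to prove. By padding, every execution reads exactly $t$ distinct cells.

**The hard distribution.** For a unit vector $x$, let $[x]$ be $nx$ rounded coordinatewise to the nearest integers. Draw $x^1,\dots,x^n\sim\mu$ independently, and let

$$X=\{[x^1],\dots,[x^n]\},\qquad \nu=\frac1n\sum_i\nu_{x^i}.$$

Fix a constant $r$ with $c\sqrt{2-2\alpha_1}<r<\sqrt2$. Call an execution on $[q]$ *far* if it does not output a point within distance $rn$ of $[q]$.

Rounding changes distances by at most $\sqrt d=o(n)$. Therefore, if $q$ lies in the support of $\nu$, every far execution is a failure. If instead $q\sim\mu$ is independent of $X$, then with probability $1-ne^{-\Omega(d)}$ all of $X$ is farther than $rn$ from $[q]$, and every correct execution is far. Since $\delta\le1/3$, an independent query has a far execution with probability at least $1/2$.

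**Sampling cells.** Let $m=\lfloor n/(32w)\rfloor$ and $\Lambda=128Sw/n$. By (1), $m\ge2t$. Choose a uniformly random set $Z$ of $m$ cells, independently of everything else. Any given execution stays inside $Z$ with the same probability

$$\gamma:=\prod_{i=0}^{t-1}\frac{m-i}{S-i}\ \ge\ \Big(\frac m{2S}\Big)^t\ \ge\ \Lambda^{-t}\ \ge\ 8e^{-n/16}. \tag{4}$$

A *view* is a set of $m$ cells together with possible contents for them. There are at most $S^m2^{wm}\le2^{n/16}$ views. For a view $V$, let $\chi_V(q)$ be the probability, over the query's own coins, that the algorithm on $[q]$ reads only cells of $V$ and is far when given their contents. For $\omega\in[0,1)$, put

$$Q_{V,\omega}:=\{q:\chi_V(q)>\omega\}.$$

These sets depend only on the query algorithm. With construction randomness, $\chi_V$ takes only the values $0$ and $1$.

Draw $\omega$ uniformly and independently, and let $\mathbf Q=Q_{V,\omega}$ for the actual view $V$ on $Z$. For any fixed database and $q$, the probability that $q\in\mathbf Q$ is $\gamma$ times the probability of a far execution. Thus

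$$\mathbb E\,\mu(\mathbf Q)\ge\gamma/2,\qquad\mathbb E\,\nu(\mathbf Q)\le\delta\gamma. \tag{5}$$

Fix $V$ and $\omega$. By Hoeffding's inequality, except with probability $e^{-n/8}$, at least $n/4$ of the points $x^i$ satisfy the conclusion of Lemma 2.2 for $Q_{V,\omega}$. For each $\omega$, take a union bound over all views. By (4), the event

$$\mathcal G:\qquad\nu(\mathbf Q)\ge\frac{\mu(\mathbf Q)\,\psi(\mu(\mathbf Q))}{24\sqrt d}$$

fails with probability at most $e^{-n/16}\le\gamma/8$. Together with (5), this gives

$$\mathbb E\Big[\mu(\mathbf Q)\cdot\mathbb 1\big[\mathcal G\text{ and }\mu(\mathbf Q)\ge\gamma/8\big]\Big]\ge\gamma/4. \tag{6}$$

We will also use the following implication, valid for $s\in(0,1]$:

$$\psi(s)\le192\sqrt d\,\delta\quad\Longrightarrow\quad\ln(1/s)\ge(1-\varepsilon)F_{\rm con}(\delta)-O(\log d). \tag{7}$$

To see it, raise the hypothesis to the power $2/d$. This gives $s^{-2/(d-1)}\ge1+\rho_2(1-\delta^{2/d})-O(\frac{\log d}d)$. Now take logarithms and use $\ln(1+(1-\varepsilon)y)\ge(1-\varepsilon)\ln(1+y)$ for $y\ge0$.

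**Construction randomness.** By (5), (6) and the monotonicity of $\psi$,

$$\delta\gamma\ge\frac\gamma4\cdot\frac{\psi(\gamma/8)}{24\sqrt d}.$$

Hence (4) and (7) give $t\ln\Lambda\ge(1-\varepsilon)F_{\rm con}(\delta)-O(\log d)$.

**Query randomness.** If $\psi(\gamma/8)=0$, then (7) with $0$ in place of $\delta$ gives $t\ln\Lambda\ge(1-\varepsilon)F_{\rm det}-O(\log d)$.

Otherwise, the event in (6) implies $\nu(\mathbf Q)>0$. The memory is a fixed function of $X$, so $\chi_V(q)\le\delta$ for the actual view $V$ and every $q$ in the support of $\nu$. Thus $\nu(\mathbf Q)>0$ forces $\omega<\delta$, and

$$\mathbb E\Big[\mu(\mathbf Q)\cdot\mathbb 1[\mathcal G\text{ and }\omega<\delta]\Big]\ge\gamma/4.$$

In particular, $\delta\ge\gamma/4$. Since $\mathbb P[\omega<\delta]=\delta$, the outcomes with $\mu(\mathbf Q)<\gamma/(8\delta)$ contribute at most $\gamma/8$ to this expectation. The remaining outcomes and (5) yield

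$$\delta\gamma\ge\frac\gamma8\cdot\frac{\psi(\gamma/(8\delta))}{24\sqrt d}.$$

By (4) and (7), $t\ln\Lambda\ge(1-\varepsilon)F_{\rm con}(\delta)+\ln(1/\delta)-O(\log d)$.

In every case, dividing by $\ln\Lambda\ge\ln d$ proves the first inequality of the theorem. The second follows from $\Lambda\le S$. □

## 3 Our Data Structure

**Notations.** For a nonempty $P\subseteq X$, let $\Pi_P$ be the orthogonal projection onto $\mathrm{span}\{x-x':x,x'\in P\}$. We write $x^*$ for a fixed nearest neighbor of $q$. We use the standard fact that a ball or sphere of radius $R$ in $\mathbb R^k$ has a $\xi R$-net of size at most $(1+2/\xi)^k$.

We assume $\varepsilon\le1/10$ and prove Theorem 1.2 with the factor $1+O(\varepsilon)$, where the implied constant is absolute. Rescaling $\varepsilon$ then gives the theorem.

### 3.1 Parameters and codebooks

Write $L=\ln S$, $E=\ln(1/\delta)/d$, and $\Phi(s,E)=\frac12\ln(1+s(1-e^{-2E}))$, so that $F_{\rm con}=d\,\Phi(\rho,E)$. In each argument, $\Phi$ is concave and vanishes at zero. Choose constants $0<E_0<E_1$ such that

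$$\rho E\le(1+\varepsilon)\Phi(\rho,E)\ \text{ for all }E\le E_0,\qquad\Phi(\rho,\infty)\le(1+\varepsilon)\Phi(\rho,E_1).$$

Define $a\in(0,\alpha)$ by $a^{-2}-1=(1+\varepsilon)\rho$. Choose $C\ge30$ with $5000/C^2\le\varepsilon\Phi(\rho,E_0)$, and set

$$\zeta=\frac{a^2\varepsilon}{10},\qquad\theta=\frac\zeta{10},\qquad\lambda=\frac{(1-a^2)e^{-4E_1}}2,\qquad B=\frac6\lambda,$$

$$\beta=\frac{\min\{\alpha-a,\ a\theta\lambda\}}{100C^2},\qquad H_0=\Big\lceil\frac{B^2}{\beta^2}\Big\rceil,\qquad H=\lceil\beta^{-4}+2\rceil H_0,\qquad A_0=\frac{10H}\zeta.$$

These constants depend only on $c$ and $\varepsilon$. Note that $e^{\zeta L}\ge n^{10H}$ and $L=o(d)$. Put $\bar L=(1-2\zeta)L$ and $E'=(1+\varepsilon)E$.

A deterministic data structure meets all three guarantees. It is cheap enough whenever $E>E_1$, and for query randomness also whenever $F_{\rm qry}=F_{\rm det}$. It therefore suffices to handle the following three *modes*.

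| Mode | Range | Target $F$ | $\ell_j$ | $\ell'_j$ |
|---|---|---|---|---|
| deterministic | $E=\infty$ | $F_{\rm det}$ | $\bar L$ | $\bar L$ |
| construction | $E\le E_1$ | $F_{\rm con}$ | $\bar L$ | $\bar L/(1-f_j)$ |
| query | $E\le E_1$ | $F_{\rm con}+Ed$ | $(1-f_j)\bar L$ | $\bar L$ |

The last two columns define a schedule for steps $j=0,\dots,T-1$. Step $j$ will use one of about $e^{\ell'_j-\ell_j}$ codebooks, each of size about $e^{\ell_j}$. We set $\tau_j=\sqrt{2\ell_j/d}$ and $f_0=a^2$, and continue as follows.

- If $E\ge E_0$, then $f_{j+1}=f_je^{\tau_j^2}$, and $T$ is the first index with $f_T\ge1-(1-a^2)e^{-2E'}$.
- If $E<E_0$, then $f_j=a^2$ for all $j$, and $T=\lceil E'd/(\ell'_0-\ell_0)\rceil$.

**Claim 3.1.** *For $j<T$ we have $\lambda L\le\ell_j\le\ell_j'\le L/\lambda$. Moreover, $T\le(1+O(\varepsilon))F/L+1$. In the two randomized modes,*

$$\sum_{j<T}(\ell'_j-\ell_j-2\zeta L)\ge Ed. \tag{8}$$

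*Proof.* In the randomized modes, $1-f_j\ge2\lambda$ for $j<T$. This and $\bar L\ge L/2$ give the first assertion.

We next show that in the randomized modes

$$\sum_{j<T-1}(\ell_j'-\ell_j)\le(1+o(1))E'd,\qquad\sum_{j<T}(\ell_j'-\ell_j)\ge(1-o(1))E'd. \tag{9}$$

For $E<E_0$ this follows from the definition of $T$. For $E_0\le E\le E_1$, we have $\tau_j=o(1)$ and $1-f_j\ge2\lambda$. So, uniformly in $j<T$,

$$\frac d2\ln\frac{1-f_j}{1-f_{j+1}}=(1+o(1))\frac{f_j\ell_j}{1-f_j}=(1+o(1))(\ell'_j-\ell_j).$$

The left side telescopes, and (9) follows from the choice of $T$.

If $E\ge E_0$, including $E=\infty$, then by concavity

$$\sum_{j<T-1}\ell_j=\frac d2\ln\frac{f_{T-1}}{a^2}\le d\,\Phi\big((1+\varepsilon)\rho,E'\big)\le(1+\varepsilon)^2F_{\rm con}.$$

If $E<E_0$, then $\ell_j=(1+\varepsilon)\rho(\ell_j'-\ell_j)$, so the same sum is at most $(1+\varepsilon)\rho E'd\le(1+\varepsilon)^3F_{\rm con}$. Now $(T-1)\bar L$ equals $\sum_{j<T-1}\ell_j$ in the first two modes and $\sum_{j<T-1}\ell'_j$ in the third. With (9), this bounds $T$.

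Finally, in the randomized modes $\ell_j'-\ell_j=f_j\ell'_j\ge a^2L/2$, so $2\zeta L\le0.4\varepsilon(\ell_j'-\ell_j)$. Since $(1-0.4\varepsilon)(1+\varepsilon)>1$, (9) implies (8). □

**Lemma 3.2.** *For each $j<T$, let $K_j=\lceil e^{\ell_j'-\ell_j}\rceil$. There are codebooks $\mathcal C_{j,1},\dots,\mathcal C_{j,K_j}$, each consisting of $\lceil e^{\ell_j+\zeta L/2}\rceil$ unit vectors, with the following properties.*

(a). *(Covering.) For every vector $u$, each codebook contains some $g$ with $\langle g,u\rangle\ge(1+\theta)\tau_j\|u\|$.*

(b). *(Spreading.) For every $b$ with $\|b\|\le1$, at most $e^{\zeta L}$ of the codebooks contain some $g$ with $\langle g,b\rangle\ge\sqrt{2\ell_j'/d}$.*

*Proof.* Draw all codewords independently from $\mu$. It suffices to treat unit vectors $u$ and $b$. Fix a $1/d$-net of the sphere, of size at most $(3d)^d=e^{o(n)}$.

By (2), $\ell_j\le L$ and $(1+\theta)^2\le1+0.21\zeta$, we have

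$$\sigma_d\big((1+\theta)\tau_j+1/d\big)\ge e^{-\ell_j-\zeta L/4}/\sqrt{2\pi d}.$$

A given codebook therefore has at least $n$ codewords in expectation in the cap with this threshold around a given net point. It misses the cap with probability at most $e^{-n}$.

Again by (2), $\sigma_d\big(\sqrt{2\ell_j'/d}-1/d\big)\le\frac12e^{-\ell_j'+o(1)}\le e^{-\ell'_j}$. All codebooks together have at most $4e^{\zeta L/2}$ codewords in expectation in the cap with this threshold around a given net point. By the Chernoff bound, the number exceeds $e^{\zeta L}$ with probability at most $2^{-n}$.

A union bound over the net and the $K_j=\mathrm{poly}(n)$ codebooks completes the proof. □

We fix these codebooks and next put them in general position relative to the data. Let $d_0=\lfloor L/12\rfloor$. For an orthogonal $d\times d$ matrix $U$ and $i\le d/d_0$, let $U_i$ be its $i$-th block of $d_0$ rows, scaled by $\sqrt{d/d_0}$.

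**Definition 3.3.** *We say that $U$ is good for $X$ if both conditions below hold.*

(a). *For all $i$ and all $x,x'\in X$, we have $\frac12\|x-x'\|\le\|U_i(x-x')\|\le2\|x-x'\|$.*

(b). *For all $j,k$, all $g\in\mathcal C_{j,k}$, and all $P\subseteq X$ with $1\le|P|\le H$, we have $\|\Pi_PUg\|\le B\tau_j$.*

**Lemma 3.4.** *There is a list of $n^2$ orthogonal matrices that contains a good one for every database.*

*Proof.* Fix $X$ and draw $U$ from the Haar measure. By [DG03, Lemma 2.2], condition (a) fails for a given block and pair with probability at most $2e^{-0.3d_0}$. So (a) fails with probability $o(1)$.

For (b), fix $g$ and $P$, and take a $1/2$-net of the unit sphere in the range of $\Pi_P$. If the condition fails, one of at most $5^H$ net points has inner product at least $B\tau_j/2$ with $Ug$. By (2), this has probability at most $5^He^{-B^2\ell_j/8}\le5^He^{-4L/\lambda}$. There are at most $n^H$ sets $P$ and at most $e^{2L/\lambda}$ codewords. So (b) also fails with probability $o(1)$.

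Thus $n^2$ independent matrices contain no good one for $X$ with probability at most $2^{-n^2}$. There are at most $(2n+1)^{dn}<2^{n^2}$ databases, so some list works for all of them. □

The list and the codebooks are hard-wired into the query algorithm. Given $X$, we take the first good $U$ in the list and replace every codeword $g$ by $Ug$. This preserves Lemma 3.2.

**Claim 3.5.** *Let $g\in\mathcal C_{j,k}$ and $P\subseteq X$ with $1\le|P|\le H-H_0$. There is a set $P'$ with $P\subseteq P'\subseteq X$ and $|P'|\le|P|+H_0$ such that*

$$|\langle g-\Pi_{P'}g,\ x-x'\rangle|\le\beta\tau_j\|x-x'\|\qquad\text{for all }x\in X,\ x'\in P. \tag{10}$$

*Proof.* Start with $P'=P$. While some pair $x,x'$ violates (10), add $x$ to $P'$. The range of $\Pi_{P'}$ gains the orthogonal direction $(I-\Pi_{P'})(x-x')$, and this vector has norm at most $\|x-x'\|$. So $\|\Pi_{P'}g\|^2$ grows by more than $\beta^2\tau_j^2$. After $H_0$ additions it would exceed $B^2\tau_j^2$, contrary to Definition 3.3(b). □

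### 3.2 Construction

A database point is always stored with its coordinates and its index, and addresses refer to points by index. The *seeds* $k_j\in\{1,\dots,K_j\}$, for $j<T$, are independent and uniform. They are drawn by the preprocessing in the construction mode and by the query in the query mode. In the deterministic mode every $K_j$ equals $1$.

The memory has four parts.

- **Header.** This cell holds the index of $U$ and one database point. In the construction mode it also holds the seeds, which take $O(TL)=O(d)$ bits.
- **Coarse$[i,p,R,y]$.** Here $i\le d/d_0$, $p\in X$, and $R^2\in\{1,\dots,4dn^2\}$. The point $y$ ranges over a fixed $R/20$-net of the ball of radius $5R$ about the origin of $\mathbb R^{d_0}$. The cell holds a point $x\in X$ minimizing $\|U_i(x-p)-y\|$.
- **Near$[P,y]$.** Here $|P|\le H$, and $y$ ranges over a fixed $\beta/2$-net of the points of norm at most $3n\sqrt d$ in the affine hull of $P$. The cell holds a nearest neighbor of $y$ in $X$.
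- **Span$[P,j,k,g]$.** Here $|P|\le H-H_0$ and $g\in\mathcal C_{j,k}$. The cell holds the set $P'$ of Claim 3.5. In the construction mode, only the cells with $k=k_j$ are stored, and $k$ is omitted from the address.

Every cell uses $O(d\log n)\le w$ bits. The table Coarse has at most $n^5\cdot201^{d_0}\le n^5e^{0.45L}$ cells, and Near has at most $n^{3H}$. In each mode, Span has at most $4Tn^He^{\bar L+\zeta L/2}\le e^{(1-\zeta)L}$ cells. The total is less than $S$.

When we address Coarse or Near by an arbitrary vector, we mean the closest net point. To *update* $p$ with $x$ is to replace $p$ by $x$ if $x$ is closer to $q$. The algorithm returns immediately if $p=q$ at any time, so below we always have $R\ge1$. Let $m_0=\lceil400d/(C^2d_0)\rceil\le d/d_0$ if $E\ge E_0$, and let $m_0=0$ otherwise.

---

**Algorithm 1** Query$(q)$

1. Read the header, and let $p$ be the point stored there. Set $j\leftarrow0$.
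2. **for** $i=1,\dots,m_0$: **repeat** $R\leftarrow\|q-p\|$; $x\leftarrow\mathrm{Coarse}[i,p,R,U_i(q-p)]$; update $p$ with $x$; **until** $\|q-x\|>R/2$.
3. Set $p_0\leftarrow p$, $R\leftarrow\|q-p\|$, $P\leftarrow\{p\}$, $q'\leftarrow q$. ▷ A *phase* begins.
4. Set $z\leftarrow p_0+\Pi_P(q'-p_0)$ and $\hat x\leftarrow\mathrm{Near}[P,z]$. Update $p$ with $\hat x$. **if** $\|q-p\|<R/C$, go to Line 3.
5. Set $u\leftarrow q'-z$. **if** $|\langle u,\hat x-z\rangle|>\beta R\|\hat x-z\|$, set $P\leftarrow P\cup\{\hat x\}$ and go to Line 4. ▷ An *enlargement*.
6. **if** $j=T$ or $\|u\|\le\beta R$, **return** $p$.
7. Let $g$ be the first codeword of $\mathcal C_{j,k_j}$ with $\langle g,u\rangle\ge(1+\theta)\tau_j\|u\|$. Set $P'\leftarrow\mathrm{Span}[P,j,k_j,g]$.
8. **if** $\|\Pi_{P'}u\|>\beta\|u\|$, set $P\leftarrow P'$ and go to Line 4. ▷ An *enlargement*.
9. Set $q'\leftarrow q'-\tau_j\|u\|\,(g-\Pi_{P'}g)$ and $j\leftarrow j+1$. Go to Line 5. ▷ A *step*.

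---

### 3.3 Correctness of Algorithm 1

We first show that Line 2 finds the right distance scale.

**Claim 3.6.** *Line 2 makes $m_0+O(\log n)$ probes. If $E\ge E_0$, it ends with $\|q-p\|\le C\|q-x^*\|$, and so the algorithm has only one phase.*

*Proof.* Every probe except the last one for each $i$ at least halves $\|q-p\|$. Nonzero distances lie in $[1,2n\sqrt d]$, which gives the first assertion.

Consider a probe with $\|q-x^*\|\le R/10$ and $\|U_i(q-x^*)\|\le R/20$. By Definition 3.3(a), $\|U_i(q-p)\|\le5R$. So the net point $y$ is within $R/20$ of $U_i(q-p)$, and within $R/10$ of $U_i(x^*-p)$. The point $x$ that is read then satisfies $\|U_i(x-x^*)\|\le R/5$. Hence $\|x-x^*\|\le2R/5$ and $\|q-x\|\le R/2$, so this probe is not the last one for $i$.

Let $R_1$ be the value of $\|q-p\|$ after Line 2. If $R_1<10\|q-x^*\|$, we are done. Otherwise, the last probe for each $i$ shows that $\|U_i(q-x^*)\|>R_1/20$. By the orthogonality of $U$,

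$$\frac{m_0R_1^2}{400}\le\sum_{i\le m_0}\|U_i(q-x^*)\|^2\le\frac d{d_0}\|q-x^*\|^2.$$

This gives $R_1\le C\|q-x^*\|$. □

Within a phase, define $W:=R^2-\|q'-p_0\|^2$. The next lemma shows that moving $q$ to $q'$ has reduced every relevant squared distance by almost exactly $W$.

**Lemma 3.7.** *The following hold throughout each phase, with $u=(I-\Pi_P)(q'-p_0)$.*

(a). *$W\ge0$, so $\|u\|\le R$ and $\|z-p_0\|\le R$. There are at most $\beta^{-4}$ enlargements.*

(b). *$a^2(W+\|u\|^2)\ge f_j\|u\|^2$.*

(c). *For every $x\in X$, we have $\big|\,\|q-x\|^2-\|q'-x\|^2-W\big|\le4\beta R\|x-p_0\|$.*

By (a), we always have $|P|\le1+\beta^{-4}H_0\le H-H_0$ and $\|z\|\le3n\sqrt d$. So every cell requested by the algorithm exists.

*Proof.* Consider a step, and write $h=g-\Pi_{P'}g$. Then $\|h\|\le1$ and $\Pi_Ph=0$, so the step does not change $z$. By Definition 3.3(b) and the test on Line 8,

$$\langle h,u\rangle=\langle g,u\rangle-\langle\Pi_{P'}g,\Pi_{P'}u\rangle\ge(1+\theta-B\beta)\tau_j\|u\|\ge\tau_j\|u\|.$$

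The new residual $u_{\rm new}=u-\tau_j\|u\|h$ therefore satisfies

$$\|u_{\rm new}\|^2\le(1-\tau_j^2)\|u\|^2. \tag{11}$$

Also, the step preserves $W+\|u\|^2=R^2-\|z-p_0\|^2$.

An enlargement leaves $q'$ and $W$ unchanged, and subtracts from $u$ its projection on the new span. This projection has norm greater than $\beta R$ on Line 5, and greater than $\beta^2R$ on Line 8.

**(a)** Initially $W=0$ and $\|u\|=R$. By the above, $W$ never decreases and $\|u\|$ never increases. Each enlargement reduces $\|u\|^2$ by more than $\beta^4R^2$.

**(b)** If $E<E_0$, then $f_j=a^2$ and the claim follows from (a). Otherwise there is a single phase, and equality holds at its start. A step preserves the left side. By (11) and $f_{j+1}=f_je^{\tau_j^2}$, it does not increase the right side. An enlargement preserves the inequality, as its equivalent form $a^2W\ge(f_j-a^2)\|u\|^2$ shows.

**(c)** Expanding both squares around $p_0$ gives

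$$\|q-x\|^2-\|q'-x\|^2-W=-2\langle q-q',x-p_0\rangle.$$

By (10), a step changes $\langle q-q',x-p_0\rangle$ by at most $\beta\tau_j^2\|u\|\cdot\|x-p_0\|$. By (11), it reduces $\|u\|$ by at least $\tau_j^2\|u\|/2$. So the quantities $\tau_j^2\|u\|$ sum to at most $2R$ over the phase. □

We now show that a wrong answer forces the residual to point toward $x^*$. This is where the constant $\alpha$ of the random instance appears for an arbitrary database.

**Lemma 3.8.** *Suppose that Line 6 is reached with $\|q-p\|>c\|q-x^*\|$. Let $P\subseteq P'\subseteq X$ satisfy $\|\Pi_{P'}u\|\le\beta\|u\|$, and put $v'=(I-\Pi_{P'})(x^*-p_0)$. Then*

$$\langle u,v'\rangle>\sqrt{f_j}\,\|u\|\,\|v'\|\qquad\text{and}\qquad\langle u,v'\rangle\ge\frac{aR^2}{4C^2}.$$

*In particular, $f_j<1$ and $\|u\|>\beta R$.*

*Proof.* Put $v=x^*-z$ and $N=W+\|u\|^2+\|v\|^2$. We have $\|x^*-p_0\|\le2R$, and so $\|v\|\le3R$. Since $R\ge1$, the definition of Near gives $\|\hat x-z\|\le\min_{x\in X}\|x-z\|+\beta R$. Hence

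$$\|\hat x-z\|\le2R,\qquad\|\hat x-p_0\|\le3R,\qquad\|\hat x-z\|^2\le\|v\|^2+7\beta R^2.$$

By Lemma 3.7(c) and the test on Line 5,

$$\begin{aligned}
\|q-p\|^2\le\|q-\hat x\|^2&\le W+\|u-(\hat x-z)\|^2+12\beta R^2\\
&\le W+\|u\|^2+\|\hat x-z\|^2+16\beta R^2\\
&\le N+23\beta R^2.
\end{aligned}$$

The test on Line 4 gives $\|q-p\|\ge R/C$, so $N\ge R^2/(2C^2)$. Lemma 3.7(c) also gives

$$\|q-x^*\|^2\ge W+\|u-v\|^2-8\beta R^2=N-2\langle u,v\rangle-8\beta R^2.$$

Since $\|q-x^*\|^2<\|q-p\|^2/c^2$, the two displays imply $2\langle u,v\rangle>\alpha N-31\beta R^2$.

Now $v'=(I-\Pi_{P'})v$ and $|\langle u,\Pi_{P'}v\rangle|\le3\beta R^2$. Therefore

$$2\langle u,v'\rangle>\alpha N-37\beta R^2\ge(\alpha-74\beta C^2)N\ge aN.$$

This proves the second inequality. For the first, the AM–GM inequality and Lemma 3.7(b) give

$$aN\ge2a\sqrt{W+\|u\|^2}\,\|v\|\ge2\sqrt{f_j}\,\|u\|\,\|v'\|.$$

Finally, take $P'=P$, which is allowed because $\Pi_Pu=0$. Cauchy–Schwarz and $\|v'\|\le2R$ give $f_j<1$ and $\|u\|\ge aR/(8C^2)>\beta R$. □

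So if the algorithm takes a step while its answer is wrong, its codeword is correlated with $u$ but almost orthogonal to a vector $v'$ that is well aligned with $u$. Few codebooks contain such a codeword.

**Lemma 3.9.** *In either randomized mode, fix $X$, $q$, an index $j<T$, and the seeds $k_0,\dots,k_{j-1}$. The probability over $k_j$ that step $j$ is executed while $\|q-p\|>c\|q-x^*\|$ is at most $\exp\big(2\zeta L-(\ell_j'-\ell_j)\big)$.*

*Proof.* Suppose that this happens, and apply Lemma 3.8 with the set $P'$ of the step. Let $\bar u$ and $\bar v$ be the unit vectors along $u$ and $v'$, and put $\kappa=\langle\bar u,\bar v\rangle\in(\sqrt{f_j},1]$. Since $\|u\|\le R$, we have $\|v'\|\ge aR/(4C^2)$. By (10),

$$|\langle g,\bar v\rangle|=\frac{|\langle g-\Pi_{P'}g,\ x^*-p_0\rangle|}{\|v'\|}\le\frac{8\beta C^2}a\,\tau_j\le\theta\tau_j.$$

The vector $b=(\bar u-\kappa\bar v)/\sqrt{1-f_j}$ thus satisfies

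$$\|b\|^2=\frac{1-\kappa^2}{1-f_j}\le1,\qquad\langle g,b\rangle\ge\frac{\tau_j}{\sqrt{1-f_j}}=\sqrt{2\ell'_j/d}.$$

This vector is determined by the triple $(q',P,P')$. While the counter equals $j$, the vector $q'$ is either $q$ or the value it had when the counter reached $j$. Neither depends on $k_j$. So $b$ belongs to a set of at most $2n^{2H}$ vectors of norm at most one, and this set does not depend on $k_j$.

By Lemma 3.2(b), at most $2n^{2H}e^{\zeta L}\le e^{2\zeta L}$ of the $K_j$ values of $k_j$ can lead to the event. □

The following corollary completes the proof of Theorem 1.2.

**Corollary 3.10.** *Algorithm 1 makes at most $(1+O(\varepsilon))F/\ln S+O(\log n)$ probes. In the deterministic mode it is correct for every query. In the other two modes it fails with probability at most $\delta$ for every $X$ and $q$.*

*Proof.* Each new phase divides $R$ by more than $C$, so there are $O(\log n)$ phases. By Lemma 3.7(a), there are $O(\log n)$ enlargements in total. Line 4 is executed once per phase and once per enlargement. Every probe on Line 7 leads to an enlargement or to one of at most $T$ steps. With Claim 3.6, the number of probes is at most $T+m_0+O(\log n)$.

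Claim 3.1 bounds $T$. If $m_0\ne0$, then $E\ge E_0$, and

$$m_0\le\frac{5000d}{C^2L}+1\le\frac{\varepsilon F}L+1.$$

This proves the probe bound.

Suppose that the returned point is wrong. Updates only improve $p$, so it was wrong throughout the execution. By Lemma 3.8, the algorithm returned with $\|u\|>\beta R$. Hence it returned with $j=T$, and $f_T<1$. In the deterministic mode this contradicts the definition of $T$.

In the randomized modes, all $T$ steps were executed with a wrong $p$. By Lemma 3.9 and (8), this has probability at most

$$\prod_{j<T}\exp\big(2\zeta L-(\ell_j'-\ell_j)\big)\le e^{-Ed}=\delta.\qquad\square$$

**AI Disclosure:** This paper, including its proofs, was written by an AI system (Claude). It has not been independently refereed.
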